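# Matching the Best Collaboration Graph under Arbitrary Partial Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** In lifelong collaborative learning, each agent compresses its own partial view of its task into a quadratic memory, and the agents must infer from these memories whom to work with. We prove that, for linear models, they can do so in polynomial time and nearly match the best collaboration graph chosen by an oracle. The memories may be singular and need not commute, and the true task relations need not come from a graph. With $d$ parameters per agent and bounded signal-to-noise ratio, learning alone can have excess error of order $d$ per agent. Our method has excess error $\tilde O(d^{2/3})$ for all memories. If the models have at least two outputs, or the memories commute, then $O(k)$ collaborators per agent give excess error $\tilde O(d/k+\sqrt d)$, and both terms are optimal up to logarithms. The results rest on a localization inequality which shows that every graph-regularized estimator is effectively sparse, however dense its graph is.

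## 1 Introduction

Agents that have seen different parts of the world have much to gain from one another, but little common evidence with which to recognize a useful partner. Tang et al. [1] study this situation in DeLAMA. Each agent accumulates a quadratic memory $(A_i,b_i)$, a collaboration graph is inferred from the local models, and the models are refitted with a Laplacian penalty. In their experiments, an agent may see only one short interval or one class at a time, and the inferred graph performs almost as well as an oracle graph. Their theorems concern the Taylor expansion and the solvers of two subproblems. They leave open the question that motivates the method: can agents with partial views find their collaborators and do as well as an oracle?

There are two obstacles. First, two local models may differ because the tasks differ or because the views differ. If the views are orthogonal, the pair carries no evidence about its relation, so the graph cannot in general be recovered. Second, the oracle combines many memories through a matrix inverse. When the memories do not commute, its weights are matrices without any sign pattern, and arguments based on convex averaging do not apply.

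To address both obstacles, we bound the total influence that agents exert on one another under any graph. We then select collaborators by a convex program that guards against every task relation consistent with the evidence. Our analysis establishes that:

1. The influence matrix of every graph rule has norm $\tilde O(\sqrt d)$, for all memories (Theorem 1).
2. For all memories, a polynomial-time method comes within $\tilde O(d^{2/3})$ per agent of the best graph, with leading constant one (Theorem 2).
3. For multi-output models or commuting memories, $O(k)$ collaborators give excess error $\tilde O(d/k+\sqrt d)$ per agent (Theorem 3).
4. This trade-off is optimal up to logarithms. About $\sqrt d$ collaborators are therefore necessary and sufficient for the best worst-case rate (Theorem 4).

Section 2 formulates the problem and Section 3 describes the method. Section 4 states the guarantees, Section 5 reviews related work, and Section 6 concludes. All proofs are in the Appendix.

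## 2 Problem Formulation

### 2.1 Task Setting

There are $N$ agents, and agent $i$ has a parameter $\theta_i\in\mathbb R^d$. Over time it receives inputs $x$ with labels $x^\top\theta_i$ plus independent standard Gaussian noise. The inputs are deterministic and arbitrary. The agent stores only $A_i=\sum xx^\top$ and $b_i=\sum(\text{label})\,x$, which is the memory of [1] up to normalization. We fix any timestamp and let $\kappa\ge1$ satisfy $\|A_i\|\le\kappa$ for all $i$.

**Task relations.** The $d$ columns of $\Theta=(\theta_1,\dots,\theta_N)^\top$ are independent $\mathcal N(0,K)$ vectors. The matrix $K$ is unknown and arbitrary subject to $K\succeq0$ and $K_{ii}\le1$. Thus $\kappa$ bounds the signal-to-noise ratio of one agent in one direction.

**Evaluation.** The risk is the prediction error on all inputs encountered so far:
$$R(\hat\Theta)=\mathbb E\sum_i(\hat\theta_i-\theta_i)^\top A_i(\hat\theta_i-\theta_i).$$

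**Oracle.** Let $W$ be a symmetric nonnegative weight matrix with Laplacian $L_W$, and let $\lambda_i\ge0$. The *graph rule* of $\Lambda=L_W+\operatorname{diag}(\lambda_i)$ minimizes
$$\sum_i\big(\theta_i^\top A_i\theta_i-2b_i^\top\theta_i\big)+\operatorname{tr}(\Theta^\top\Lambda\Theta).$$
This includes the model update of [1] for a fixed graph. For $0<\lambda\le1$, let $\mathcal G_\lambda$ be the set of all such $\Lambda$ with $\Lambda\succeq\lambda I$. Degrees and weights are unrestricted.

The oracle risk $R^*$ is the infimum of the risks of these rules. The oracle therefore knows $K$ and takes data quality into account. If $K=\Lambda^{-1}$ for some graph, which is the smoothness prior of [1], then $\operatorname{tr}K\le N$ gives $\Lambda\in\mathcal G_{1/N}$. In that case, for $\lambda\le1/N$, $R^*$ is the Bayes risk with the graph known.

**Notation.** We write
$$O_{ij}=\operatorname{tr}(A_iA_j),\qquad \ell=4\log(2Nd),\qquad \mathcal L=\log(2Nd\kappa/\lambda),$$
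and call $O_{ij}$ the *overlap* of two views. The letters $C,c$ denote positive absolute constants.

**Split memories.** The memories *split* if $\mathbb R^d=E_1\oplus E_2$ for orthogonal subspaces invariant under every $A_i$, and the overlaps of the restrictions satisfy
$$O^{(h)}_{ij}\le3\big(O^{(3-h)}_{ij}+\kappa^2\ell\big)\qquad\text{for }h=1,2\text{ and all }i,j.\tag{1}$$
Two common cases satisfy this condition.

i) *At least two outputs.* Here $A_i=I_q\otimes A_i'$ with $q\ge2$ and arbitrary $A_i'$, and we divide the outputs as evenly as possible. The Hessian at zero that [1] stores for classification with $q+1$ classes has this form on centered logits.

ii) *Commuting memories.* Assign each vector of a common eigenbasis to a random half. By Hoeffding's inequality, with probability at least $1-2N^2e^{-\ell}$ every pair satisfies $|O^{(1)}_{ij}-O^{(2)}_{ij}|\le\sqrt{2\kappa^2\ell O_{ij}}\le O_{ij}/2+\kappa^2\ell$. This implies (1).

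### 2.2 Relations to Previous Task Settings

Table 1 compares the closest settings. Ours differs in requiring a guarantee against every graph with no coverage or distributional condition on the inputs.

*Table 1. Relations to previous settings.*

| Work | Relations | Local information | Guarantee |
|---|---|---|---|
| Tang et al. [1] | unknown | arbitrary memories | convergence of subproblems |
| Wan and Vlaski [4] | edges known, weights unknown | Hessians bounded below | small-step error bounds |
| Blanchard et al. [5] | unknown | all coordinates observed | oracle scalar averaging |
| Soloff et al. [6] | unknown | complete and noiseless | covariance estimation |
| This paper | unknown | arbitrary bounded memories | risk of the best graph |

## 3 Optimization for Collaboration under Partial Views

The method has three steps: local learning, collaborative relational inference, and model update. Its only tuning parameter is an integer budget $1\le k\le d$.

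### 3.1 Local Learning

Agent $i$ factors $A_i=X_i^\top X_i$, where $X_i$ has full row rank, and solves $X_i^\top y_i=b_i$. Then $y_i=X_i\theta_i+\xi_i$, with $\xi_i$ standard Gaussian of dimension at most $d$. It suffices to predict $X_i\theta_i$, because every prediction equals $X_i\hat\theta_i$ for some $\hat\theta_i$.

Stack these vectors into $y$ and $\theta$. Put $X=\operatorname{diag}(X_i)$ and $A=X^\top X$, and let $Y(K)$ be the matrix with blocks $K_{ij}X_iX_j^\top$. Note that $\|X_iX_j^\top\|_F^2=O_{ij}$. A fixed linear predictor $Ty$ has risk
$$r(T,K)=\|T\|_F^2+\big\langle(I-T)^\top(I-T),\,Y(K)\big\rangle.\tag{2}$$
The graph rule of $\Lambda$ is the predictor
$$S=X(\Lambda\otimes I_d+A)^{-1}X^\top .$$

### 3.2 Collaborative Relational Inference

The statistic $Z_{ij}=b_i^\top b_j-\mathbf 1\{i=j\}\operatorname{tr}A_i$ has mean $K_{ij}O_{ij}$. Since $O_{ij}$ is known, it separates similarity of tasks from similarity of views. Define the confidence set
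$$\mathcal C=\Big\{K'\succeq0:\ K'_{ii}\le1,\ \ |K'_{ij}O_{ij}-Z_{ij}|\le10\kappa\sqrt{\ell O_{ij}}\ \text{ whenever }O_{ij}\ge\kappa^2\ell\Big\}.\tag{3}$$
If it is empty, replace it by $\{I\}$. With $\rho_i(T)=\sum_j\|T_{ij}\|_F$, compute
$$\hat T\in\arg\min_T\ \Big\{\max_{K'\in\mathcal C}r(T,K')+\frac{2\kappa}{k}\sum_i\rho_i(T)^2\Big\}.\tag{4}$$
Agent $i$ then draws collaborators $j_1,\dots,j_k$ independently, choosing $j$ with probability $\|\hat T_{ij}\|_F/\rho_i(\hat T)$. This defines the sparse predictor
$$(\tilde Ty)_i=\frac{\rho_i(\hat T)}k\sum_{u=1}^k\frac{\hat T_{ij_u}\,y_{j_u}}{\|\hat T_{ij_u}\|_F}.\tag{5}$$
If $\rho_i(\hat T)=0$, the agent draws nobody and this row of $\tilde T$ is zero.

### 3.3 Model Update

Using the same data in (3) and (5) could overfit. We give two updates that prevent this.

**Local refit, for all memories.** Agent $i$ takes $J=\{i,j_1,\dots,j_k\}$ and forms the set $\mathcal C_J$ defined by (3) for these agents alone. Put $\Sigma_J(K')=I+Y_J(K')$, where $Y_J$ is the restriction of $Y$ to $J$. The agent picks $K^0\in\mathcal C_J$ and computes
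$$\hat K\in\arg\min_{K'\in\mathcal C_J}\ y_J^\top\Sigma_J(K')^{-1}y_J+\big\langle\Sigma_J(K^0)^{-1},\Sigma_J(K')\big\rangle.\tag{6}$$
Both choices follow a fixed rule that uses only the memories in $J$. The prediction is $y_i-\hat u_i$, where $\hat u=\Sigma_J(\hat K)^{-1}y_J$. If the constraints defining $\mathcal C_J$ are infeasible, set $\hat u=0$.

**Cross-fitting, for split memories.** Build $\mathcal C$ from the memories restricted to $E_1$, and apply (4) and (5) to the memories restricted to $E_2$. Then exchange the two halves.

Problems (4) and (6) are convex and semidefinite representable, with size polynomial in $N$ and $d$. The proofs only compare objective values, so approximate solutions suffice. Problem (4) needs one exchange of all memories, after which any agent can solve it. The model update involves only the selected collaborators.

## 4 Theoretical Analysis

**Localization of graph rules.** For a block matrix $T$, let $|||T|||$ be the spectral norm of the $N\times N$ *influence matrix* $(\|T_{ij}\|_F)_{ij}$. This is a norm.

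**Theorem 1.** *For every $\Lambda\in\mathcal G_\lambda$ and all memories with $\|A_i\|\le\kappa$,*
$$|||S|||\le B,\qquad |||S^2|||\le2B,\qquad\text{where } B=\sqrt d\,\big(2+\log(N\kappa^2/\lambda^2)\big).$$

The number of agents enters only through a logarithm, and this is special to graphs. For example, take $A_i=I$ and $\Lambda=2I+Q$, where $Q$ is a symmetric Hadamard matrix scaled to be orthogonal. Then $S=(3I-Q)/8\otimes I_d$, and $|||S|||$ has order $\sqrt{Nd}$. See Appendix A.1 for the proof.

**Matching the oracle for all memories.**

**Theorem 2.** *For every $K$, every $\lambda\in(0,1]$ and all memories with $\|A_i\|\le\kappa$, the local refit uses at most $k$ collaborators per agent and satisfies*
$$R(\hat\Theta)\le R^*+C\kappa^2\mathcal L^2N\Big(\frac dk+k^2\Big).$$
*For $k=\lceil d^{1/3}\rceil$, the excess risk is at most $C\kappa^2\mathcal L^2Nd^{2/3}$.*

Theorem 2 shows that the agents can approach the best graph even when it cannot be identified. See Appendices A.2 and A.3.

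**The sharp rate.**

**Theorem 3.** *If in addition the memories split, cross-fitting uses at most $k$ collaborators per agent on each half and satisfies*
$$R(\hat\Theta)\le R^*+C\kappa\mathcal L^2N\Big(\frac dk+\sqrt d\Big).$$

See Appendix A.4 for the proof.

**Optimality.** Call a rule on split memories *$k$-local* if, on each half, every agent predicts from its own data, the data of at most $k$ others, and side information independent of that half. The side information may determine the collaborators. Cross-fitting is $k$-local.

**Theorem 4.** *Let $N\ge2$, $C\log N\le d\le N$, $\kappa=1$ and $\lambda=1/N$.*

*i) Let all $A_i=I$. For every estimator there is $\Lambda\in\mathcal G_1$ such that, under $K=\Lambda^{-1}$, the excess risk is at least $cN\sqrt{d\log N}$.*

*ii) For $k\le\sqrt d/23$, there are split memories and a matrix $K$ for which every $k$-local rule has excess risk at least $cNd/k$, even if it knows $K$.*

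In this range, Theorems 3 and 4 determine the minimax excess risk of $k$-local rules: it is $\tilde\Theta(d/k+\sqrt d)$ per agent. See Appendix A.5.

## 5 Related Work

### 5.1 Learning Task Relations

Laplacian multi-task regularization goes back to [2], and [1], [3] learn the graph jointly with the models. Wan and Vlaski [4] analyze learned weights under a Gaussian graph prior. Blanchard et al. [5] approach oracle scalar averaging of mean vectors. Duan and Wang [7] adapt to shared structure among tasks, and Kim [8] replaces their eigenvalue conditions by a balancedness condition. Kong et al. [9] use pairwise inner products to cluster regression tasks with random isotropic inputs, and our statistic $Z_{ij}$ is of that kind. AdaTask [10] adapts to an interaction matrix in online learning.

Our results differ in two respects: i) the comparator is the exact risk of every graph rule, for arbitrary bounded inputs; and ii) the number of collaborators is controlled at the optimal rate.

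### 5.2 Structure of Laplacian Models

Soloff et al. [6] obtain the rate $\sqrt{\log N/d}$ for fully observed Gaussian models with nonnegative partial correlations. They combine entrywise concentration with an $\ell_1$ bound on the precision matrix that follows from its signs. We follow this strategy, and Theorem 4(i) adapts their use of sparse perturbations. Partial views destroy the sign pattern, and Theorem 1 supplies the missing bound.

Theorem 1 resembles the localization of electrical flows [11], which concerns a different, scalar matrix. Its proof uses the matrix Feynman–Kac formula [12]. Worst-case design over a set of covariances is classical [13], and (5) is Maurey's sampling argument [14].

## 6 Conclusion

Agents with arbitrary partial views can efficiently find a few collaborators and nearly match the best collaboration graph. For split memories, the trade-off between collaborators and error is determined up to logarithms.

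Several limits remain. Without splitting, the optimal exponent of $d$ lies between $1/2$ and $2/3$. The bounds are polynomial in $\kappa$ and concern the accumulated inputs, not extrapolation to new regions. Finally, relational inference uses a global exchange, and the learned weights are matrices.

## References

[1] S. Tang, R. Ye, C. Xu, X. Dong, S. Chen, Y. Wang. Decentralized and lifelong-adaptive multi-agent collaborative learning. arXiv:2403.06535, 2024.

[2] T. Evgeniou, C. Micchelli, M. Pontil. Learning multiple tasks with kernel methods. *JMLR*, 2005.

[3] V. Zantedeschi, A. Bellet, M. Tommasi. Fully decentralized joint learning of personalized models and collaboration graphs. *AISTATS*, 2020.

[4] Z. Wan, S. Vlaski. Decentralized multitask learning over learned task graphs. arXiv:2608.26989, 2026.

[5] G. Blanchard, J.-B. Fermanian, H. Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038, 2024.

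[6] J. Soloff, A. Guntuboyina, M. Jordan. Covariance estimation with nonnegative partial correlations. arXiv:2007.15252, 2020.

[7] Y. Duan, K. Wang. Adaptive and robust multi-task learning. *Ann. Statist.*, 2023.

[8] S.-J. Kim. Multi-task linear regression without eigenvalue lower bounds: adaptivity, robustness, and safety. arXiv:2605.17126, 2026.

[9] W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020.

[10] P. Laforgue et al. AdaTask: adaptive multitask online learning. arXiv:2205.15802, 2022.

[11] A. Schild, S. Rao, N. Srivastava. Localization of electrical flows. *SODA*, 2018.

[12] B. Güneysu, O. Milatovic, F. Truc. Generalized Schrödinger semigroups on infinite graphs. *Potential Anal.*, 2014.

[13] S. Verdú, H. V. Poor. On minimax robustness: a general approach and applications. *IEEE Trans. Inf. Theory*, 1984.

[14] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

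[15] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[16] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

## Appendix A: Proofs and Analysis

We use two standard facts about a standard Gaussian vector $z$. For symmetric $Q$ and $p>0$ [15, Ch. 2],
$$\Pr\big(z^\top Qz-\operatorname{tr}Q>2\|Q\|_F\sqrt p+2\|Q\|p\big)\le e^{-p}.\tag{7}$$
For locally Lipschitz $f$ and $p\ge2$ [16],
$$\|f(z)-\mathbb Ef(z)\|_{L^p}\le C\sqrt p\,\big\|\,\|\nabla f(z)\|\,\big\|_{L^p}.\tag{8}$$

### A.1 Analysis of Theorem 1

For complex $a$ with $|a-1|\le1/2$, put $H=\Lambda\otimes I+aA$ and $G(a)=XH^{-1}X^\top$. Then $G(1)=S$ and $G'(1)=-S^2$. By Cauchy's formula, it suffices to prove $|||G(a)|||\le B$.

**Decomposition into scales.** The Hermitian part of $H$ is at least $\lambda I$. Hence $\|H^{-1}\|\le1/\lambda$ and $\|(I+\tau H)^{-1}\|\le1/(\tau\lambda)$ for $\tau>0$. With $\tau_1=N\kappa/\lambda^2$, write
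$$H^{-1}=\int_0^{\tau_1}(I+\tau H)^{-2}\,d\tau+H^{-1}(I+\tau_1H)^{-1}.$$
The last term contributes to $G(a)$ a matrix of operator norm at most $1/N$. Its blocks have rank at most $d$, so its $|||\cdot|||$ norm is at most $\sqrt d$.

Fix $\tau$ and let $U=X(I+\tau H)^{-1}$. Since $H^\top=H$, the integrand contributes $UU^\top$. We will show that
$$|||UU^\top|||\le\sqrt d\,\min(\kappa,1/\tau).\tag{9}$$
The right side integrates to $\sqrt d\,(1+\log(\kappa\tau_1))$, which gives the theorem.

**Random walk representation.** Let $v(t)$ be the continuous-time walk with jump rates $W_{ij}$, started at agent $m$. Along its path, solve
$$M_t'=-\big(\lambda_{v(t)}I+aA_{v(t)}\big)M_t,\qquad M_0=I_d.$$
Then $(e^{-tH})_{im}=\mathbb E_m[M_t\mathbf 1\{v(t)=i\}]$, because both sides solve $F'=-HF$ with the same initial value. Since $\operatorname{Re}a\ge1/2$,
$$(M_t^*M_t)'\preceq-M_t^*A_{v(t)}M_t .$$
On every path we therefore have
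$$\|M_t\|\le1,\qquad\int_0^\infty M_t^*A_{v(t)}M_t\,dt\preceq I.\tag{10}$$

Let $\zeta$ be an independent exponential time with mean $\tau$, and put $\pi_{im}=\Pr_m(v(\zeta)=i)$. The matrix $\pi$ is doubly stochastic because $W$ is symmetric. From $(I+\tau H)^{-1}=\mathbb Ee^{-\zeta H}$ we obtain
$$U_{im}=\mathbb E_m\big[X_iM_\zeta\mathbf 1\{v(\zeta)=i\}\big].$$
Cauchy–Schwarz gives $U_{im}^*U_{im}\preceq\pi_{im}\,\mathbb E_m[M_\zeta^*A_iM_\zeta\mathbf 1\{v(\zeta)=i\}]$. Omitting the terms with $\pi_{im}=0$, for which $U_{im}=0$, we conclude that
$$\Gamma_m:=\sum_i\frac{U_{im}^*U_{im}}{\pi_{im}}\preceq\mathbb E_m\big[M_\zeta^*A_{v(\zeta)}M_\zeta\big]\preceq\min(\kappa,1/\tau)\,I_d .$$
The last step uses (10) and the fact that the density of $\zeta$ is at most $1/\tau$.

**Summation over pairs.** We have $\|U_{im}U_{jm}^\top\|_F^2=\operatorname{tr}\big(U_{im}^*U_{im}\,\overline{U_{jm}^*U_{jm}}\big)$. For a nonnegative vector $x\in\mathbb R^N$, Cauchy–Schwarz over the pairs $(i,j)$ yields
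$$\sum_{i,j}x_ix_j\|U_{im}U_{jm}^\top\|_F\le\Big(\sum_i\pi_{im}x_i^2\Big)\sqrt{\operatorname{tr}(\Gamma_m\overline{\Gamma_m})}\le\Big(\sum_i\pi_{im}x_i^2\Big)\sqrt d\,\min(\kappa,1/\tau).$$
Sum over $m$, using $(UU^\top)_{ij}=\sum_mU_{im}U_{jm}^\top$ and $\sum_m\pi_{im}=1$. The influence matrix of $UU^\top$ is symmetric and nonnegative, so its norm is attained at a nonnegative unit vector. This proves (9). ∎

### A.2 Analysis of Relational Inference

Put $\beta=30\kappa\sqrt\ell$, and let $\mathcal E$ be the event that $K$ satisfies the constraints in (3).

**Lemma 1.** *We have $\Pr(\mathcal E^c)\le(Nd)^{-2}$. On $\mathcal E$, every $K'\in\mathcal C$ satisfies*
$$|K'_{ij}-K_{ij}|\sqrt{O_{ij}+\kappa^2\ell}\le\beta\quad\text{for all }i,j.$$
*The same holds for $K'\in\mathcal C_J$ and $i,j\in J$.*

*Proof.* We have $b_i^\top b_j=y_i^\top X_iX_j^\top y_j$, which gives $\mathbb EZ_{ij}=K_{ij}O_{ij}$. The covariance of $y_i$ has norm at most $2\kappa$, and that of $(y_i,y_j)$ at most $4\kappa$. After whitening, $b_i^\top b_j$ is therefore a quadratic form with $\|Q\|_F\le2\kappa\sqrt{2O_{ij}}$ and $\|Q\|\le2\kappa^2$.

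By (7), with probability at least $1-2e^{-\ell}$ its deviation from the mean is at most $4\kappa\sqrt{2\ell O_{ij}}+4\kappa^2\ell$. This is at most $10\kappa\sqrt{\ell O_{ij}}$ when $O_{ij}\ge\kappa^2\ell$. A union bound proves the first claim.

For these pairs, $|K'_{ij}-K_{ij}|\sqrt{O_{ij}}\le20\kappa\sqrt\ell$ and $O_{ij}+\kappa^2\ell\le2O_{ij}$. For the remaining pairs, use $|K'_{ij}-K_{ij}|\le2$. ∎

**Lemma 2.** *Suppose that $K\in\mathcal C$ and that $|K'_{ij}-K_{ij}|\sqrt{O_{ij}}\le2\beta$ for all $K'\in\mathcal C$ and all $i,j$. Averaging only over the draws in (5), every graph rule $S$ from $\mathcal G_\lambda$ satisfies*
$$\mathbb E\,r(\tilde T,K)\le r(S,K)+10\beta NB+2\kappa NB^2/k.$$

*Proof.* The sampling is unbiased, so $\mathbb E\tilde T=\hat T$. For a fixed matrix $D$ we have $\mathbb E\|Dy_j\|^2\le2\kappa\|D\|_F^2$. The sampling variance of row $i$ therefore adds at most $2\kappa\rho_i(\hat T)^2/k$ to $r(\hat T,K)$.

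Since $K\in\mathcal C$, it follows that $\mathbb E\,r(\tilde T,K)$ is at most the objective (4) at $\hat T$. This in turn is at most the objective at $S$.

By Theorem 1, $\sum_i\rho_i(S)^2\le NB^2$. For $K'\in\mathcal C$, every block of $Y(K'-K)$ has Frobenius norm at most $2\beta$. Also, $\sum_{i,j}\|T_{ij}\|_F\le N|||T|||$ for every $T$. Equation (2) and Theorem 1 now give
$$r(S,K')-r(S,K)=\big\langle I-2S+S^2,\,Y(K'-K)\big\rangle\le2\beta N\big(\sqrt d+4B\big)\le10\beta NB.\qquad∎$$

### A.3 Analysis of Theorem 2

The selected sets depend on the data, so we control all candidates at once. There are at most $N^{k+1}$ pairs $(i,J)$ with $i\in J$ and $n:=|J|\le k+1$. Fix one such pair and put
$$p=(k+1)\ell,\qquad \Sigma=\Sigma_J(K),\qquad u=\Sigma^{-1}y_J.$$

**Reduction to the refitting error.** The posterior mean of $X_i\theta_i$ given $y_J$ is $y_i-u_i$. Its error $e=y_i-u_i-X_i\theta_i$ is Gaussian, is independent of $y_J$, and has covariance at most $I$. Let $m_i(J)=\mathbb E\|e\|^2$.

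The error of the local refit is $e+\delta$, where $\delta=(u-\hat u)_i$ is a function of $y_J$. By (7) and a Gaussian tail bound, with probability at least $1-2e^{-p}$,
$$\|e\|^2\le m_i(J)+2\sqrt{dp}+2p,\qquad\langle e,\delta\rangle\le\sqrt{2p}\,\|\delta\|.$$
In that case
$$\|e+\delta\|^2\le m_i(J)+2\sqrt{dp}+4p+2\|\hat u-u\|^2.\tag{11}$$

**Bound on the refitting error.** Write $\hat\Sigma=\Sigma_J(\hat K)$, $\Sigma_0=\Sigma_J(K^0)$ and $\Delta=\hat\Sigma-\Sigma$. Each of $\Sigma,\hat\Sigma,\Sigma_0$ is at least $I$. On $\mathcal E$ the restriction of $K$ is feasible in (6), so
$$\begin{aligned}\|\hat u-u\|^2&\le(\hat u-u)^\top\hat\Sigma(\hat u-u)=y_J^\top\hat\Sigma^{-1}y_J-y_J^\top\Sigma^{-1}y_J+u^\top\Delta u\\&\le\langle uu^\top-\Sigma^{-1},\Delta\rangle+\langle\Sigma^{-1}-\Sigma_0^{-1},\Delta\rangle.\end{aligned}$$
By Lemma 1, the second term is at most $\|\Sigma_0-\Sigma\|_F\|\Delta\|_F\le n^2\beta^2$. The first is at most $\beta F$, where
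$$F=\sum_{j,l\in J}\big|u_j^\top P_{jl}u_l-\mathbb E\,u_j^\top P_{jl}u_l\big|,\qquad P_{jl}=X_jX_l^\top/\sqrt{O_{jl}},$$
and $P_{jl}=0$ if $O_{jl}=0$.

Write $u=\Sigma^{-1/2}z$ with $z$ standard Gaussian. Each quadratic form in $F$ has variance at most $2$, so $\mathbb EF\le\sqrt2\,n^2$. Moreover,
$$\|\nabla_zF\|^2\le4\sum_j\Big(\sum_l\|P_{jl}u_l\|\Big)^2\le4n\,f^2,\qquad f^2:=\sum_{j,l}\|P_{jl}u_l\|^2.$$
Since $\|P_{jl}\|_F\le1$, the function $f$ is $\sqrt n$-Lipschitz in $z$ and $\mathbb Ef\le n$. Apply (8) first to $f$ and then to $F$. As $n\le p$, this gives
$$\|F\|_{L^p}\le\sqrt2\,n^2+C\sqrt{pn}\,\big(n+\sqrt{pn}\big)\le Cnp.$$
By Markov's inequality, $F\le Cnp$ with probability at least $1-e^{-p}$. When this and $\mathcal E$ both hold,
$$\|\hat u-u\|^2\le C\kappa^2\ell^2k^2.\tag{12}$$

**Conclusion.** By a union bound, with probability at least $1-2(Nd)^{-2}$, the event $\mathcal E$ holds and (11) and (12) hold for all pairs $(i,J)$. Let $J_i$ be the selected sets. Since $\sqrt{dk}\le d/k+k^2$, the total loss on this event is at most
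$$\sum_im_i(J_i)+C\kappa^2\ell^2N(d/k+k^2).$$

Row $i$ of $\tilde T$ is supported on $J_i$, and $m_i(J)$ is the least risk of any predictor based on $y_J$. Hence $\sum_im_i(J_i)\le r(\tilde T,K)$ for every realization. Lemmas 1 and 2 give
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_im_i(J_i)\Big]\le R^*+C\kappa\mathcal L^2N\big(\sqrt d+d/k\big),$$
and $\sqrt d\le d/k+k^2$.

Finally, $\|\hat u\|\le\|y\|$, so the total loss never exceeds $2\|\xi\|^2+2N\|y\|^2$. This variable has $L^2$ norm at most $C\kappa N^2d$. By Cauchy–Schwarz, the exceptional event contributes at most $C\kappa N$. ∎

### A.4 Analysis of Theorem 3

The parameters have covariance $K\otimes I_d$, and the noise in $b_i$ has covariance $A_i$. Since $E_1$ and $E_2$ are invariant under every $A_i$, the two halves are independent. The loss is the sum of their losses, and every graph rule acts on them separately.

Consider prediction on $E_2$, and let $\mathcal E$ be the event of Lemma 1 for $E_1$. The matrix $\tilde T$ is independent of the half $E_2$, so its risk there is exactly $\mathbb E\,r(\tilde T,K)$.

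On $\mathcal E$, Lemma 1 and (1) give $|K'_{ij}-K_{ij}|\sqrt{O^{(2)}_{ij}}\le\sqrt3\,\beta$ for all $K'\in\mathcal C$. Lemma 2 then bounds the conditional risk by
$$r(S,K)+C\kappa\mathcal L^2N\big(\sqrt d+d/k\big),$$
where $S$ is any graph rule restricted to $E_2$.

On $\mathcal E^c$, compare $\hat T$ with $T=0$ in (4). The objective at $0$ is at most $\kappa Nd$, so $\sum_i\rho_i(\hat T)^2\le kNd/2$. From (5),
$$r(\tilde T,K)\le2\kappa Nd+4\kappa\sum_i\rho_i(\hat T)^2\le4\kappa Nd^2.$$
This event therefore contributes at most $4\kappa$. Adding the two halves for the same $\Lambda$ and taking the infimum over $\mathcal G_\lambda$ completes the proof. ∎

### A.5 Analysis of Theorem 4

**Part i).** By isolating one agent if necessary, assume $N=2n$. The hypotheses force $N$ to be large. Put $D=\lfloor c_1\sqrt{d/\log N}\rfloor\ge1$. We choose $c_1$ small first, and then a small $\eta\in(0,1]$.

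*A family of graphs.* Let $G$ be the union of $D$ independent uniform perfect matchings between two fixed sets of $n$ agents. The sum of its squared edge multiplicities has mean $nD+D(D-1)\le2nD$. It is therefore at most $4nD$ with probability at least $1/2$.

Fix a graph $G'$ of maximum degree at most $D$. In one matching, the edges at $h$ prescribed left vertices all lie in $G'$ with probability at most $D^h(n-h)!/n!\le(eD/n)^h$. Hence at least half of the $nD$ edges of $G$ lie in $G'$ with probability at most
$$2^{nD}(eD/n)^{nD/2}\le N^{-nD/8},$$
where we used $D\le\sqrt N$. Greedy selection gives $M\ge N^{nD/8}/2$ multigraphs that satisfy the multiplicity bound, each with at least half of its edges outside every earlier one.

Give each edge weight $\eta/D$. Then, for distinct members $G$ and $G'$,
$$\|W_G\|_F^2\le8\eta^2n/D,\qquad\|W_G-W_{G'}\|_F^2\ge\eta^2n/D.$$

*Testing is hard.* Put $\Lambda_G=I+L_{W_G}=(1+\eta)I-W_G$. The data form an $N\times d$ matrix $\mathbf Y$ with independent $\mathcal N(0,I+\Lambda_G^{-1})$ columns. Compare this law with the one obtained from $\Lambda=(1+\eta)I$. Both covariances lie between $I$ and $2I$, and they differ by at most $\|W_G\|_F$ in Frobenius norm.

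The Kullback–Leibler divergence is thus at most $Cd\eta^2n/D$, which is at most $(\log M)/10$ for small $\eta$. By Fano's inequality, every test for $G$ has average error probability at least $3/4$.

*Low excess risk gives a test.* The Bayes rule is the graph rule $S_G\mathbf Y$, where $S_G=(I+\Lambda_G)^{-1}$. The excess risk therefore equals $\mathbb E\|\hat\Theta-S_G\mathbf Y\|_F^2$. The matrix $S_G$ is entrywise nonnegative, has row sums $1/2$, and satisfies $S_G\succeq I/4$.

We have $S_G-S_{G'}=S_GV$ with $V=(W_G-W_{G'})S_{G'}$. The rows of $V$ have $\ell_1$ norm at most $\eta$, and $\|V\|_F^2\ge\eta^2n/(16D)$.

By (7), with probability at least $0.9$ all entries of $\mathbf Y\mathbf Y^\top/d$ are within $C\sqrt{\log N/d}$ of their means. On this event, for small $c_1$ and all $G'\ne G$,
$$\|(S_G-S_{G'})\mathbf Y\|_F^2\ge\frac d{16}\Big(\|V\|_F^2-CN\eta^2\sqrt{\log N/d}\Big)\ge\frac{d\eta^2n}{512D}=:4\delta^2.$$
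The test that selects the $S_{G'}\mathbf Y$ nearest to $\hat\Theta$ is then correct whenever $\|\hat\Theta-S_G\mathbf Y\|_F<\delta$. So for some $G$, this distance is at least $\delta$ with probability at least $1/2$. The excess risk is at least $\delta^2/2\ge cN\sqrt{d\log N}$.

**Part ii).** Choose a prime $s$ with $\max(2k,8)\le s\le16k$. Then $2s^2\le d\le N$. Put $g=\lfloor d/(2s^2)\rfloor$, and give each point of the plane $\mathbb F_s^2$ its own $2g$ coordinates, $g$ in each half.

Form $\lfloor N/s^2\rfloor$ groups of $s^2$ agents. Agents in a group share one parameter $\theta\sim\mathcal N(0,I_d)$, and different groups are independent. The remaining agents have no data. Index each group by the non-vertical lines of the plane, and let $A_i$ project onto the coordinates of the $s$ points on line $i$. These memories split.

Two lines meet in at most one point. On either half, the collaborators of agent $i$ therefore carry no information about at least $s-k\ge s/2$ of its points. Each coordinate of such a point has posterior variance $1/2$. The risk of a $k$-local rule is thus at least $gs/2$ per agent, or $gs^3/2$ per group.

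Now join each group by a clique of weight $w$ and set all $\lambda_i=1/s^2\ge1/N$. As $w\to\infty$, the block of $\Lambda^{-1}$ for each group tends to the all-ones matrix, so the graph rule tends to the Bayes rule. Each of the $2gs^2$ coordinates is observed by $s$ agents in a group and contributes total error $s/(s+1)<1$.

The excess risk per group is therefore at least $gs^3/2-2gs^2\ge gs^3/4$. There are at least $N/(2s^2)$ groups and $g\ge d/(4s^2)$, so the total is at least $Nd/(32s)\ge Nd/(512k)$. ∎
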